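\documentclass[aip,amsmath,amssymb,preprint]{revtex4-2}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Local feedback control to reshape the coupling of limit cycle oscillators: attainable phase responses and a sharp odd-number limitation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Delayed feedback multiplies the phase response curve of an oscillator by a constant. Novi\v{c}enko and Ratas showed that an unstable degree of freedom in the controller can make this constant negative. We determine how much more a local controller can do, and what the instability is needed for. We consider a stable limit cycle of an analytic system with one input, which affects the phase, and one output, which varies along the cycle and has no critical point on it. The controller is any smooth autonomous system with finite memory that exerts no force on the cycle and keeps it stable. All results are of first order in the perturbation. We prove that the attainable phase response curves are exactly the periodic solutions of the adjoint equation with a source in the output direction. Each is produced, with the least possible force, by a controller with two variables and a moving average. For a residual set of coupling laws, local controllers can approximate any prescribed coupling functions on all links of a network at once. We also find the optimal invasiveness, that is, the worst ratio of the control force to a periodic drive at the input in a state locked to that drive. If the phase response to the input is turned through an angle $\beta$ in $L^2$, the optimum is $\sin\beta$. For controllers that are stable on their own, it is $\sin\beta$ up to $\beta=\pi/2$ and $1$ beyond. Thus sign reversal is non-invasive with one unstable variable, whereas a stable controller must respond to some drive with a force larger than the drive itself.
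\end{abstract}

\maketitle

\begin{quotation}
A weak kick advances or delays a clock by an amount that depends on when it arrives. This dependence, called the phase response curve, decides how the clock synchronizes with its neighbors. Suppose that we attach a device which reads one signal from the clock, acts on it through one input, and does nothing while the clock is undisturbed. Such a device is known to be able to amplify, weaken or invert the response. We show that, under mild conditions, it can also change the shape of the response, with a single restriction: it cannot react to a disturbance that leaves no trace in the measured signal. The known way to invert the response uses a device that is unstable by itself. A stable device can do the same job at a price, and we find that price exactly.
\end{quotation}

\section{\label{sec:intro}Introduction}

Phase reduction~\cite{kuramoto,pikovsky} describes weakly coupled limit cycle oscillators by one equation per unit. The coupling functions in these equations are averages of the physical interaction, weighted by the phase response curve (PRC) of the receiving unit. A feedback that changes the PRC therefore changes the interaction, without any access to the links.

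The delayed feedback control (DFC) of Pyragas~\cite{pyr92} leaves the cycle intact and multiplies its PRC by a constant $\alpha$~\cite{np12}. This was used in Ref.~\cite{nov15} to control synchronization. By the odd-number limitation of Hooton and Amann~\cite{hooton}, the cycle is unstable when $\alpha<0$. Novi\v{c}enko and Ratas~\cite{nr} reached negative $\alpha$ by adding an unstable variable to the controller, following Ref.~\cite{pyr01}. Their force vanishes, to first order, in locked states whose period equals the delay.

This leaves two questions. The first is whether a controller with one input and one output can do more than multiply the PRC by a number. Other methods of designing phase interactions use more resources. Synchronization engineering~\cite{kiss,kori} creates new links by passing signals between the units. Namura, Ishii and Nakao~\cite{namura} fit an entire planar vector field to a prescribed cycle and PRC. The second question is what the unstable variable contributes. The odd-number limitation is known for the DFC and its extended form~\cite{nakajima,hooton,amann}, and de Wolff and Schneider~\cite{dewolff} suggested that it might hold for other non-invasive control terms. These results do not cover a controller that is allowed a small residual force.

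We answer both questions for smooth autonomous controllers with finite memory, under the assumptions of Sec.~\ref{sec:prob}. The attainable PRCs form an explicit infinite-dimensional space, in which the rescalings of Refs.~\cite{np12,nov15,nr} are a single line. For a stable cycle, the odd-number limitation extends to every internally stable controller whose force in locked states never exceeds the drive. It fails as soon as this bound is relaxed by any factor larger than one.

Several ingredients are borrowed. Our controller combines a phase-locked loop with a disturbance observer~\cite{chen}, and its stability rests on a low-gain argument of the kind used for tuning regulators~\cite{davison}. The lower bound uses a homotopy in the feedback gain, as in Ref.~\cite{dewolff}. The form of the answer, a sine that is replaced by $1$ when a topological condition fails, resembles Vinnicombe's gap metric~\cite{vinnicombe}.

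Section~\ref{sec:prob} defines the class of controllers. Section~\ref{sec:one} finds all attainable PRCs; the controller is given by Eqs.~(\ref{eq:ctrl}). Section~\ref{sec:inv} proves the sharp bounds on invasiveness. Networks are treated in Sec.~\ref{sec:net} and explicit examples in Sec.~\ref{sec:ex}. Section~\ref{sec:conc} concludes, and four appendices contain the technical steps.

\section{\label{sec:prob}Problem formulation}

\subsection{Oscillator with a single input and a single output}

Consider
\begin{equation}
\dot x=f(x,r)+\varepsilon d(t),\qquad s=g(x),\qquad x\in\mathbb R^n,
\label{eq:osc}
\end{equation}
with a scalar input $r$, a scalar output $s$ and a weak perturbation $\varepsilon d$. The functions $f$ and $g$ are real analytic. For $r=\varepsilon=0$ there is a stable limit cycle $\xi(t)$ of minimal period $T=2\pi/\Omega$. We call an orbit of an autonomous system \emph{stable} if the Floquet multiplier (FM) $1$ is algebraically simple and all other FMs lie inside the unit circle.

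Below, ``periodic'' means continuous and $T$-periodic, ``smooth'' means $C^\infty$, and
\[
\langle a,b\rangle=\frac1T\int_0^T a^\top b\,\mathrm dt,\qquad \|a\|^2=\langle a,a\rangle .
\]
Along the cycle we put
\begin{equation}
A=\partial_xf(\xi,0),\qquad p=\partial_rf(\xi,0),\qquad q=\nabla g(\xi),\qquad \sigma=g(\xi).
\end{equation}
Phases are measured in units of time. The natural PRC $v$ is the periodic solution of $\dot v+A^\top v=0$ with $v^\top\dot\xi=1$. Let $P=p^\top v$ be the natural PRC with respect to the input, and let $Q=\dot\sigma=q^\top\dot\xi$. Throughout the paper we assume that
\begin{equation}
P\not\equiv0,\qquad Q\not\equiv0,\qquad q(t)\neq0\ \text{ for all } t.
\label{eq:ass}
\end{equation}
The first two conditions follow from the requirement $I_1I_2\ne0$ of Ref.~\cite{nr}, and the third holds in all the examples there.

\subsection{Class of controllers}

A \emph{controller} is a system
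\begin{equation}
\dot c=\mathcal F(c_t,s_t),\qquad r=\mathcal R(c_t,s_t).
\label{eq:class}
\end{equation}
The state $c$ has finitely many components, possibly none, and some of them may be angles. The symbols $c_t$ and $s_t$ denote the histories over a fixed finite time interval. The functionals $\mathcal F$ and $\mathcal R$ are smooth in the maximum norm. We require two properties.

(i) For $s=\sigma(t)$, Eq.~(\ref{eq:class}) has a periodic solution $c^0(t)$ on which $r\equiv0$.

(ii) The orbit $(\xi,c^0)$ of the closed loop with $\varepsilon=0$ is stable.

The \emph{internal FMs} are the FMs of Eq.~(\ref{eq:class}) linearized at $c^0$, with the signal $s=\sigma(t)$ held fixed. The controller is \emph{internally stable} if they all lie inside the unit circle. The conventional DFC has no state $c$, so it is internally stable. The controller of Ref.~\cite{nr} has one internal FM larger than $1$.

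\subsection{Phase response and phase model under control}

Write $U=(\delta x,\delta c)$ for a deviation from the orbit. Let $\mathcal F'U$ and $\mathcal R'U$ be the derivatives of the two functionals along the orbit, applied to the histories of $\delta c$ and $q^\top\delta x$. Define
\begin{equation}
\mathcal L^\tau U=\big(\delta\dot x-A\,\delta x-\tau p\,\mathcal R'U,\ \ \delta\dot c-\mathcal F'U\big),\qquad 0\le\tau\le1.
\label{eq:L}
\end{equation}
The value $\tau=1$ gives the closed loop. At $\tau=0$ the controller listens but does not act. By property (i), the function $U^0=(\dot\xi,\dot c^0)$ satisfies $\mathcal R'U^0=0$ and $\mathcal L^\tau U^0=0$.

To first order in $\varepsilon$, a periodic perturbation $d$ leads to the equation $\mathcal L^1U=(d,0)$. By Appendix~\ref{app:resp}, it has a solution
\begin{equation}
U=\nu\,t\,U^0+V,\qquad V\text{ periodic},
\label{eq:resp}
\end{equation}
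where $\nu$ is unique and $V$ is unique up to a multiple of $U^0$. We call $\nu=\nu[d]$ the phase \emph{drift}, and the periodic function $r[d]=\mathcal R'U$ the \emph{force}. Both are linear in $d$. The same appendix shows that
\begin{equation}
\nu[d]=\langle z,d\rangle
\end{equation}
for a smooth periodic function $z$. This is the PRC of the controlled oscillator, and we say that the controller \emph{realizes} $z$. The controlled PRC with respect to the input is denoted by $Z=p^\top z$.

Now consider a network of such units with a common period $T$, each with its own controller,
\begin{equation}
\dot x^{(i)}=f^{(i)}(x^{(i)},r^{(i)})+\varepsilon F^{(i)}(x^{(i)})+\varepsilon\sum_{j\ne i}a^{(ij)}G^{(ij)}(x^{(j)},x^{(i)}).
\label{eq:net}
\end{equation}
Here $a^{(ij)}\in\{0,1\}$, and the smooth terms $F^{(i)}$ describe detuning. Phase reduction for delay systems~\cite{np12,kotani} and averaging give the phase model
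\begin{equation}
\dot\psi^{(i)}=\varepsilon\omega^{(i)}+\varepsilon\sum_{j\ne i}a^{(ij)}H^{(ij)}(\psi^{(j)}-\psi^{(i)}),
\label{eq:phase}
\end{equation}
where $\omega^{(i)}=\langle z^{(i)},F^{(i)}(\xi^{(i)})\rangle$ and
\begin{equation}
H^{(ij)}(\chi)=\langle z^{(i)},d^{(ij)}_\chi\rangle,\qquad
d^{(ij)}_\chi(t)=G^{(ij)}\big(\xi^{(j)}(t+\chi),\xi^{(i)}(t)\big).
\label{eq:H}
\end{equation}
The controllers enter only through the functions $z^{(i)}$, so we first study a single unit.

\section{\label{sec:one}Attainable phase response curves of one oscillator}

Call a smooth periodic function $z$ \emph{admissible} if
\begin{equation}
\dot z+A^\top z=-\eta\,q
\label{eq:adm}
\end{equation}
for some smooth periodic scalar function $\eta$, which we call its \emph{source}. By the Fredholm alternative, every smooth periodic $\eta$ with $\langle\eta,Q\rangle=0$ is a source, and it determines $z$ up to a multiple of $v$. The rescalings $z=\alpha v$ are the case $\eta=0$.

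\begin{theorem}\label{th:prc}
Under the assumptions of Sec.~\ref{sec:prob}, the following hold.

(a) A function $z$ is realized by some controller if and only if it is admissible.

(b) Each admissible $z$ is realized by a controller with two variables which, for every periodic $d$, has the smallest $\|r[d]\|$ among all controllers realizing $z$.

(c) An admissible $z$ is realized by an internally stable controller if and only if $Z\not\equiv0$. Three variables suffice, and two suffice unless $Z$ is a negative multiple of $P$.
\end{theorem}

Section~\ref{sub:nec} gives the restrictions that every controller obeys. Section~\ref{sub:ctrl} constructs the controller and completes the proof of (a) and (b). Section~\ref{sub:int} proves (c).

\subsection{\label{sub:nec}Restrictions obeyed by every controller}

Call a perturbation \emph{invisible} if it has the form $d=\dot u-Au$, where $u$ is a periodic $C^1$ function with $q^\top u\equiv0$. For such $d$, the pair $U=(u,0)$ solves $\mathcal L^1U=(d,0)$, whatever the controller. Hence
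\[
0=\nu[d]=-\langle\dot z+A^\top z,u\rangle .
\]
Take for $u$ the component of $\dot z+A^\top z$ orthogonal to $q$, which is smooth by Eq.~(\ref{eq:ass}). Then $u=0$, so $z$ is admissible.

Next, the first component of $\mathcal L^1U=(d,0)$ gives $\frac{\mathrm d}{\mathrm dt}(v^\top\delta x)=v^\top d+P\,r[d]$. Averaging over a period yields the balance
\begin{equation}
\nu[d]=\langle v,d\rangle+\langle P,r[d]\rangle .
\label{eq:bal}
\end{equation}
Every controller that realizes $z$ therefore satisfies
\begin{equation}
\|r[d]\|\ge\frac{|\langle z-v,d\rangle|}{\|P\|}.
\label{eq:min}
\end{equation}

\subsection{\label{sub:ctrl}Controller with a phase-locked loop and a moving average}

The construction rests on one fact: for admissible $y$, the number $\langle y,d\rangle$ can be measured from the output, although $d$ is unknown.

Choose admissible functions $y_1,\dots,y_m$ with sources $\eta_1,\dots,\eta_m$, smooth periodic force profiles $\rho_1,\dots,\rho_m$, and any $\kappa>0$. Choose a real $m\times m$ matrix $K$ whose eigenvalues have positive real parts. Put
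\begin{equation}
h_j=\eta_j+\kappa\,Q\,y_j^\top\dot\xi,\qquad D_{jk}=\delta_{jk}+\langle y_j,p\rho_k\rangle .
\label{eq:hD}
\end{equation}
The controller has an angle $\theta$, taken modulo $T$, and variables $w\in\mathbb R^m$:
\begin{subequations}
\label{eq:ctrl}
\begin{align}
e&=s-\sigma(\theta),\\
\dot\theta&=1+\kappa\,Q(\theta)\,e,\\
\dot w&=\gamma K\Big[\frac1T\int_{t-T}^t h\big(\theta(t')\big)\,e(t')\,\mathrm dt'-Dw\Big],\\
r&=\rho(\theta)^\top w .
\end{align}
\end{subequations}
The rate $\gamma>0$ is small and is chosen last. Property (i) holds with $\theta=t$ and $w=0$.

In the variable $u=\delta x-\dot\xi\,\delta\theta$, the linearized error is $q^\top u$. With $B=A-\kappa Q\,\dot\xi q^\top$, the linearized closed loop reads
\begin{subequations}
\label{eq:lin}
\begin{align}
\dot u&=Bu+p\rho^\top w+d,\label{eq:lin1}\\
\dot w&=\gamma K\Big[\frac1T\int_{t-T}^t h\,q^\top u\,\mathrm dt'-Dw\Big],\label{eq:lin2}\\
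\delta\dot\theta&=\kappa Q\,q^\top u.\label{eq:lin3}
\end{align}
\end{subequations}

We first show that $\dot u=Bu$ is exponentially stable. Consider Eqs.~(\ref{eq:lin1}) and (\ref{eq:lin3}) with $w=0$ and $d=0$. In the variables $(\delta x,\delta\theta)$ this system is block triangular, and its FMs are those of the free cycle together with $\exp(-\kappa T\|Q\|^2)<1$. In the variables $(u,\delta\theta)$ it is also block triangular, and its FMs are those of $B$ together with $1$. So all FMs of $B$ lie inside the unit circle.

Equations~(\ref{eq:adm}) and (\ref{eq:hD}) give $\dot y_j+B^\top y_j=-h_jq$. Integration by parts shows that every periodic $C^1$ function $u$ satisfies
\begin{equation}
\langle h_j,q^\top u\rangle=\langle y_j,\dot u-Bu\rangle .
\label{eq:lock}
\end{equation}
Using this identity, Appendix~\ref{app:stab} proves that for small $\gamma>0$ all FMs of Eqs.~(\ref{eq:lin1}) and (\ref{eq:lin2}) lie inside the unit circle. Equation~(\ref{eq:lin3}) adds one FM equal to $1$. Hence property (ii) holds.

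For periodic $d$, Eqs.~(\ref{eq:lin1}) and (\ref{eq:lin2}) then have a unique periodic solution, and integrating Eq.~(\ref{eq:lin3}) gives the response~(\ref{eq:resp}). On this solution the moving average is constant. We take $\gamma$ so small that $\gamma KD$ has norm less than $\Omega$. Then every non-zero harmonic of $w$ vanishes, so $w$ is constant too. By Eq.~(\ref{eq:lock}),
\[
(Dw)_j=\langle h_j,q^\top u\rangle=\langle y_j,p\rho^\top w+d\rangle=(Dw)_j-w_j+\langle y_j,d\rangle .
\]
Thus $w_j=\langle y_j,d\rangle$. Together with Eq.~(\ref{eq:bal}), this gives
\begin{equation}
r[d]=\sum_j\rho_j\,\langle y_j,d\rangle,\qquad z=v+\sum_j\langle P,\rho_j\rangle\,y_j .
\label{eq:out}
\end{equation}
These formulas are exact in $\gamma$.

When $s$ is held fixed, the linearized controller is block triangular. Its internal FMs are
\begin{equation}
\exp(-\kappa T\|Q\|^2)\quad\text{and the eigenvalues of}\quad\exp(-\gamma TKD).
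\label{eq:intfm}
\end{equation}

To realize a given admissible $z$, take $m=1$ and
\begin{equation}
K=1,\qquad y_1=z-v,\qquad \langle P,\rho\rangle=1 .
\label{eq:onech}
\end{equation}
By Eqs.~(\ref{eq:hD}) and (\ref{eq:out}), the realized PRC is $z$, and
\begin{equation}
D=\langle Z,\rho\rangle,\qquad r[d]=\rho\,\langle z-v,d\rangle .
\label{eq:oneout}
\end{equation}
The choice $\rho=P/\|P\|^2$ gives equality in Eq.~(\ref{eq:min}) for every $d$. This proves (a) and (b).

\subsection{\label{sub:int}Internally stable controllers}

Suppose that $Z$ is linearly independent of $P$, or is a positive multiple of $P$. Then some $\rho$ satisfies both $\langle P,\rho\rangle=1$ and $\langle Z,\rho\rangle>0$. By Eqs.~(\ref{eq:intfm}) and (\ref{eq:oneout}), the controller~(\ref{eq:onech}) is internally stable.

Next let $Z=\alpha P$ with $\alpha<0$. Appendix~\ref{app:dim} shows that the functions $p^\top y$, with $y$ admissible, form an infinite-dimensional space. After subtracting a multiple of $v$ and normalizing, we obtain an admissible $y$ for which $Y=p^\top y$ satisfies $\langle Y,P\rangle=0$ and $\|Y\|=1$. Fix $0<\zeta<|\alpha|/2$ and take $m=2$ with
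\begin{equation}
\begin{gathered}
y_1=z-v,\qquad \rho_1=P/\|P\|^2,\qquad y_2=-(1+\zeta)y,\qquad \rho_2=Y,\\
K=\begin{pmatrix}-1&2\\-2&2\end{pmatrix}.
\end{gathered}
\label{eq:twoch}
\end{equation}
Then $D=\operatorname{diag}(\alpha,-\zeta)$. The matrix $K$ has trace $1$ and determinant $2$. The matrix $KD$ has trace $|\alpha|-2\zeta>0$ and determinant $2|\alpha|\zeta>0$. The eigenvalues of both matrices therefore have positive real parts. So we have an internally stable controller, and by Eq.~(\ref{eq:out}) it realizes $z$.

Finally, take any internally stable controller. The system $\mathcal L^0$ is block triangular, so its FM $1$ is simple and its other FMs lie inside the unit circle. Hence $\mathcal L^0U=(pP,0)$ has a solution of the form~(\ref{eq:resp}), whose drift is that of the free oscillator, $\langle v,pP\rangle=\|P\|^2$. The same $U$ solves $\mathcal L^1U=(pb,0)$ with the periodic function $b=P-\mathcal R'U$. Therefore $\langle Z,b\rangle=\|P\|^2\ne0$, and $Z\not\equiv0$. This completes the proof of Theorem~\ref{th:prc}.

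\subsection{Summary and limitations}

The controller~(\ref{eq:ctrl}) tracks the phase, averages the tracking error against a kernel $h$, and feeds the result back with a profile $\rho$. The kernel can be found from measurements. Indeed, every smooth periodic $h$ arises in Eq.~(\ref{eq:hD}) from exactly one admissible $y$, namely the periodic solution of $\dot y+B^\top y=-hq$. By Eq.~(\ref{eq:lock}), $\langle y,d\rangle$ is the average of $h$ against the error that $d$ produces when $w$ is held at zero. Prescribing finitely many drifts thus amounts to solving linear equations for $h$, whose data are recorded errors and natural drifts.

There are three limitations. First, the waveform $\sigma$ must be known, whereas the DFC needs only the period. Second, the stability is local, and the phase model describes the limit $\varepsilon\to0$ at fixed $\gamma$.

The third limitation applies to all controllers. Let the measured output contain a smooth periodic error $\varepsilon e_0(t)$, and put $u=qe_0/|q|^2$. The substitution $\delta x\mapsto\delta x+u$ turns this error into the perturbation $d=\dot u-Au$. By Eq.~(\ref{eq:adm}), the resulting drift is $\langle\eta,e_0\rangle$. So the source $\eta$ is the PRC with respect to measurement errors, and the rescalings $z=\alpha v$ are the only attainable PRCs for which this drift always vanishes.

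\section{\label{sec:inv}Invasiveness of stable and unstable controllers}

Add a weak periodic drive $\varepsilon b(t)$ to the input, so that $d=pb$. The oscillator is locked to the drive, at the given phase, when the drift $\langle Z,b\rangle$ is zero. We define the \emph{invasiveness} of a controller by
\begin{equation}
\Gamma=\sup\left\{\frac{\|r[pb]\|}{\|b\|}:\ b\not\equiv0\text{ periodic},\ \langle Z,b\rangle=0\right\}.
\label{eq:Gamma}
\end{equation}
A delayed difference vanishes on periodic signals, so $\Gamma=0$ both for the conventional DFC and for the controller of Ref.~\cite{nr}.

\begin{theorem}\label{th:inv}
Under the assumptions of Sec.~\ref{sec:prob}, let $z$ be admissible with $Z\not\equiv0$. Define $\beta\in[0,\pi]$ by $\langle Z,P\rangle=\|Z\|\,\|P\|\cos\beta$.

(a) Among all controllers realizing $z$, the minimum of $\Gamma$ is $\sin\beta$. For $\beta>\pi/2$ it is attained with exactly one unstable internal FM, which can be arbitrarily close to $1$.

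(b) Among the internally stable controllers realizing $z$,
\begin{equation}
\inf\Gamma=\begin{cases}\sin\beta,&\beta\le\pi/2,\\ 1,&\beta>\pi/2.\end{cases}
\label{eq:sharp}
\end{equation}
For $\beta>\pi/2$, each of them has $\Gamma>1$.
\end{theorem}

For the conventional DFC, part (b) says that $\alpha$ cannot be negative. This is the limitation of Ref.~\cite{hooton} for a stable cycle. For sign reversal in general, $\beta=\pi$, and the optimal invasiveness is $0$ with an unstable variable and $1$ with internal stability.

\subsection{General lower bound and matching controllers}

In a locked state, Eq.~(\ref{eq:bal}) gives $\langle P,r[pb]\rangle=-\langle P,b\rangle$. The supremum of $|\langle P,b\rangle|/\|b\|$ over $b$ orthogonal to $Z$ is $\|P\|\sin\beta$. Hence every controller has $\Gamma\ge\sin\beta$.

For the controller~(\ref{eq:onech}), the force in a locked state is $-\rho\langle P,b\rangle$, so
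\begin{equation}
\Gamma=\|\rho\|\,\|P\|\sin\beta .
\label{eq:G1}
\end{equation}
The choice $\rho=P/\|P\|^2$ gives $\Gamma=\sin\beta$, and then $D$ has the sign of $\cos\beta$. By Eq.~(\ref{eq:intfm}), this controller is internally stable for $\beta<\pi/2$. For $\beta>\pi/2$ it has the single unstable internal FM $\exp(\gamma T|D|)$. This proves (a), and also (b) for $\beta<\pi/2$.

Let $\pi/2\le\beta<\pi$. In the plane of $P$ and $Z$, turn $\rho$ from $P$ toward $Z$ through an angle $\beta'\in(\beta-\pi/2,\pi/2)$, keeping $\langle P,\rho\rangle=1$. Then $D=\langle Z,\rho\rangle>0$, so the controller is internally stable. Equation~(\ref{eq:G1}) gives $\Gamma=\sin\beta/\cos\beta'$, which tends to $1$ as $\beta'\to\beta-\pi/2$.

For $\beta=\pi$, use the controller~(\ref{eq:twoch}). A locked drive is orthogonal to $P$, so the force is $-(1+\zeta)Y\langle Y,b\rangle$. Thus $\Gamma=1+\zeta$, where $\zeta$ is arbitrarily small.

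\subsection{Lower bound for internally stable controllers}

It remains to prove the last sentence of the theorem. Suppose, to the contrary, that an internally stable controller has $\langle Z,P\rangle<0$ and $\Gamma\le1$. Put $E=(pP,0)$ and $\ell(U)=\langle v,\delta x\rangle$, so that $\ell(U^0)=1$. On periodic functions, consider the operators
\begin{equation}
\mathcal B^\tau U=\mathcal L^\tau U+\ell(U)\,E,\qquad 0\le\tau\le1 .
\end{equation}

We claim that each $\mathcal B^\tau$ is injective. Let $\mathcal B^\tau U=0$, and write $r=\mathcal R'U$. The first component of the equation is
\[
\delta\dot x-A\,\delta x=p\,[\tau r-\ell(U)P].
\]
Averaging it against $v$ gives
\begin{equation}
\ell(U)P=\tau\,\Pi r,
\label{eq:proj}
\end{equation}
where $\Pi$ is the orthogonal projection onto the span of $P$. Consequently
\begin{equation}
\mathcal L^1U=(pb,0),\qquad b=-\Pi r-(1-\tau)(r-\Pi r).
\end{equation}
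Since $U$ is periodic, the drive $b$ is locked and its force is $r$. The assumption $\Gamma\le1$ gives $\|r\|\le\|b\|$, that is,
\[
\|\Pi r\|^2+\|r-\Pi r\|^2\le\|\Pi r\|^2+(1-\tau)^2\|r-\Pi r\|^2 .
\]
If $\tau>0$, this forces $r=\Pi r$. Then $b=-r$ is a multiple of $P$. It is also orthogonal to $Z$, and $\langle Z,P\rangle\neq0$, so $r=0$.

Thus $\tau r=0$ for every $\tau\in[0,1]$. Equation~(\ref{eq:proj}) gives $\ell(U)=0$, and then $\mathcal L^0U=0$. By internal stability the FM $1$ of $\mathcal L^0$ is simple, so $U$ is a multiple of $U^0$. Since $\ell(U)=0$, we get $U=0$. This proves the claim.

Appendix~\ref{app:sign} assigns to such injective operators a sign, which is constant along continuous families. It also shows that, for a system with a simple FM $1$ and no real FM larger than $1$, this sign is the sign of the drift produced by $E$. Both $\mathcal L^0$ and $\mathcal L^1$ are such systems. The drift is $\|P\|^2>0$ for $\tau=0$ and $\langle Z,P\rangle<0$ for $\tau=1$. This contradiction completes the proof of Theorem~\ref{th:inv}.

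The proof uses only that the controller has no real internal FM in $[1,\infty)$. It does not use that $T$ is the minimal period. The bound therefore also holds for a controller whose state repeats after $k$ cycles, provided that drives of period $kT$ are admitted in Eq.~(\ref{eq:Gamma}).

If $Z$ is not constant, the excess force occurs in an attracting locked state of the phase equation $\dot\psi=\varepsilon\langle Z(\cdot+\psi),b\rangle$. To see this, take a locked $b$ with $\|r[pb]\|>\|b\|$. Adding a small multiple of $\dot Z$ preserves both properties and makes $\langle\dot Z,b\rangle\ne0$. Then $\psi=0$ is attracting for one of the drives $\pm b$.

\section{\label{sec:net}Reshaping the coupling in an oscillator network}

A rescaling of the PRC multiplies all links into a unit by the same number. The controllers~(\ref{eq:ctrl}) can act on these links separately, although each controller reads only the output of its own unit.

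\begin{theorem}\label{th:net}
Let every unit satisfy the assumptions of Sec.~\ref{sec:prob}. Each of the following can be achieved by internally stable controllers with two variables.

(a) Let $d_1,\dots,d_M$ be periodic perturbations of one unit, no non-trivial linear combination of which is invisible. Then the drifts $\nu[d_1],\dots,\nu[d_M]$ can be given arbitrary real values.

(b) Let $\mathcal V$ be a finite-dimensional space of periodic perturbations, and let $\alpha\ne0$. One can have $\nu[d]=\alpha\langle v,d\rangle$ for all $d\in\mathcal V$, with $r[d]=0$ for all $d\in\mathcal V$ of zero drift.

(c) Fix the units, the detunings and the graph in Eq.~(\ref{eq:net}), and an integer $k\ge1$. Let each $G^{(ij)}$ range over the $C^k$ functions on a closed ball whose interior contains the product of the two cycles. For a residual set of tuples $(G^{(ij)})$ the following holds. Given any periodic $C^k$ functions $H_*^{(ij)}$ and any $\Delta>0$, one can have $\omega^{(i)}=0$ at every unit and $\|H^{(ij)}-H_*^{(ij)}\|_{C^k}<\Delta$ on every link.
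\end{theorem}

The condition in (a) is necessary for any controller, by Sec.~\ref{sub:nec}. Applied to the Fourier coefficients of $d_\chi^{(ij)}$ in $\chi$, it decides whether finitely many harmonics of the coupling functions can be assigned freely. Part (b) shows that non-invasive sign reversal needs no unstable variable when the perturbations lie in a known finite-dimensional space, as they do for Landau--Stuart units with polynomial coupling. In (c), the constant terms of the $H_*^{(ij)}$ set the frequency of every unit that has an incoming link.

All three parts use one observation. Let $z$ be admissible and let $\mathcal V$ be finite-dimensional. The admissible functions orthogonal to $\mathcal V$ have finite codimension. By Appendix~\ref{app:dim}, one of them, $z_0$, has $p^\top z_0$ outside the span of $P$ and $Z$. Adding any non-zero multiple of $z_0$ to $z$ leaves the drifts on $\mathcal V$ unchanged and makes $Z$ linearly independent of $P$. By Sec.~\ref{sub:int}, the corrected PRC is realized by an internally stable controller~(\ref{eq:onech}).

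For (a), it is therefore enough to show that the map $z\mapsto(\langle z,d_j\rangle)_j$ from the admissible functions to $\mathbb R^M$ is onto. If it is not, some non-trivial combination $d$ of the $d_j$ is orthogonal to every admissible $z$. From $\langle v,d\rangle=0$ we get $d=\dot u-Au$ with $u$ periodic. Then $0=\langle z,d\rangle=\langle\eta,q^\top u\rangle$ for every smooth $\eta$ orthogonal to $Q$. So $q^\top u$ is a constant multiple of $Q$. Subtracting that multiple of $\dot\xi$ from $u$ shows that $d$ is invisible, contrary to the hypothesis.

For (b), apply the observation to $z=\alpha v$. By Eq.~(\ref{eq:oneout}), the force for $d\in\mathcal V$ is $(\alpha-1)\langle v,d\rangle\rho$. It vanishes when the drift does.

For (c), fix the targets $H_*^{(ij)}$ and the tolerance $\Delta$. Let $O$ be the set of tuples $(G^{(ij)})$ for which some admissible functions $z^{(i)}$ give the stated conclusion. For fixed $z^{(i)}$, the map $G^{(ij)}\mapsto H^{(ij)}$ is continuous in $C^k$. Hence $O$ is open.

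The set $O$ is also dense. The map $(t,\chi)\mapsto(\xi^{(j)}(t+\chi),\xi^{(i)}(t))$ is a smooth embedding of a torus. By means of a tubular neighborhood and a cutoff, every $C^k$-small change of $d^{(ij)}_\chi(t)$ is produced by a $C^k$-small change of $G^{(ij)}$. First replace each $d^{(ij)}_\chi(t)$ by a nearby trigonometric polynomial. For fixed $i$, the functions $d_\chi^{(ij)}$ and $F^{(i)}(\xi^{(i)})$ then span a finite-dimensional space. Choose an admissible $y^{(i)}$ of norm $1$ orthogonal to this space, and set
\[
\tilde d^{(ij)}_\chi(t)=d^{(ij)}_\chi(t)+\zeta\,y^{(i)}(t)H_*^{(ij)}(\chi),\qquad z^{(i)}=y^{(i)}/\zeta .
\]
For every $\zeta>0$, however small, this gives $\omega^{(i)}=0$ and $H^{(ij)}=H_*^{(ij)}$.

Now intersect the sets $O$ over a countable dense family of targets and over rational $\Delta>0$. The intersection is residual, and its elements admit approximation of every target. A sufficiently small correction as in the observation, with $\mathcal V$ spanned by $F^{(i)}(\xi^{(i)})$, makes the controllers internally stable. This proves Theorem~\ref{th:net}.

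Part (c) gives no bound on the gains. It also excludes some natural couplings: two links that deliver the same waveform to a unit receive the same coupling function under every controller.

\section{\label{sec:ex}Explicit examples}

\subsection{Neurons with a measured voltage}

Let $s=x_1$, and let $A_\perp$ be the matrix $A$ without its first row and column. Suppose that $\dot u=A_\perp u$ has no FM equal to $1$. This holds for the FitzHugh--Nagumo and Hodgkin--Huxley models, where $A_\perp$ is diagonal with negative entries.

Given any smooth periodic $z_1$, the last $n-1$ components of Eq.~(\ref{eq:adm}) have a unique periodic solution $(z_2,\dots,z_n)$. The first component then defines $\eta$. By Theorem~\ref{th:prc}, \emph{every smooth periodic function is attainable as the PRC with respect to voltage kicks}, through any input with $P\not\equiv0$.

For identical neurons coupled through the term $x_1^{(j)}-x_1^{(i)}$ in the voltage equation, Eq.~(\ref{eq:H}) becomes
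\[
H(\chi)=\sum_k\overline{\hat z_{1,k}}\,\hat\sigma_k\,(\mathrm e^{\mathrm ik\Omega\chi}-1),
\]
where hats denote Fourier coefficients. So $H$ can be made exactly equal to any real trigonometric polynomial that vanishes at $0$ and whose non-zero harmonics occur in the voltage trace.

\subsection{Landau--Stuart oscillators with an adjustable phase lag}

Take
\[
\dot x_1=x_1(1-x_1^2-x_2^2)-x_2+r,\qquad \dot x_2=x_2(1-x_1^2-x_2^2)+x_1,\qquad s=x_1,
\]
with the coupling $G=(2[x_1^{(j)}-x_1^{(i)}],0)$ used for the network in Ref.~\cite{nr}. Here $\xi=(\cos t,\sin t)$, $v=\dot\xi$ and $P=Q=-\sin t$. The natural coupling function is $\sin\chi$. Direct substitution shows that
\[
y=\big(5\cos t+\cos3t+\sin3t,\ \ 3\sin t-6\cos t+\sin3t-\cos3t\big)
\]
is admissible with source $16\cos t$, and that $y^\top\dot\xi=-3-4\cos2t$.

For any angle $\varphi$, the PRC $z=v\cos\varphi+\frac15y\sin\varphi$ gives
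\begin{equation}
H(\chi)=\sin(\chi+\varphi)-\sin\varphi .
\end{equation}
The least-force controller is Eqs.~(\ref{eq:ctrl}) with $K=1$, $D=\cos\varphi$, $\rho(\theta)=-2\sin\theta$ and
\begin{equation}
h(\theta)=\frac{16}5\sin\varphi\cos\theta+\kappa\sin\theta\Big[1-\cos\varphi+\frac{\sin\varphi}5\,(3+4\cos2\theta)\Big].
\end{equation}
Sign reversal is the point $\varphi=\pi$ of this family.

The controller is internally stable while the coupling is attractive, $\cos\varphi>0$, and has one unstable variable when it is repulsive. This threshold is not special to our design. For any controller, Eq.~(\ref{eq:H}) gives $H'(0)=2\langle Z,P\rangle$. By Theorem~\ref{th:inv}, every internally stable controller that makes $H'(0)<0$ has $\Gamma>1$.

\section{\label{sec:conc}Conclusions and discussions}

Within the class of Sec.~\ref{sec:prob}, we have described all the ways in which local feedback can change the first-order phase response of an oscillator. The only restriction is Eq.~(\ref{eq:adm}), which says that invisible perturbations produce no drift. The single adjustable number of the delayed feedback schemes is thereby replaced by an adjustable function.

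The results also show where the method of Novi\v{c}enko and Ratas cannot be improved. Suppose that a controller exerts no force for any perturbation of zero drift. By Eq.~(\ref{eq:bal}), $\langle z,d\rangle=0$ then implies $\langle v,d\rangle=0$, so $z$ is a multiple of $v$. If the multiple is negative, Theorem~\ref{th:inv} shows that the controller is not internally stable. Allowing a small residual force does not remove this obstruction, because internal stability requires $\Gamma>1$.

We have not estimated the basin of attraction or the range of $\varepsilon$ in which the designed phase model is accurate. Controllers with infinite memory or an external clock are outside the class treated here.

\appendix

\section{\label{app:resp}Response of a periodic delay system}

Let $\mathcal L=\partial_t-\mathcal M$ with $(\mathcal MU)(t)=M(t)U_t$. Here $M(t)$ is a bounded linear map on histories, periodic and smooth in $t$ in the operator norm. The operators~(\ref{eq:L}) have this form. We use two facts from Floquet theory~\cite{hale}. The number $\mathrm e^{\lambda T}$ is an FM exactly when $\mathcal LU=0$ has a non-zero solution equal to $\mathrm e^{\lambda t}$ times a periodic function. The FMs of a block triangular system are those of its diagonal blocks, counted with algebraic multiplicity.

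Let $X$ be the space of periodic functions with the maximum norm. For $a>0$, the operator $(\partial_t+a)^{-1}$ is compact on $X$ and has norm $1/a$. Moreover,
\begin{equation}
(\partial_t+a)^{-1}(\partial_t-\mathcal M)=I-(\partial_t+a)^{-1}(a+\mathcal M).
\label{eq:fred}
\end{equation}
So $\mathcal L:X\cap C^1\to X$ is a Fredholm operator of index zero.

Suppose that the FM $1$ is simple, with periodic solution $U^0$. Then the kernel of $\mathcal L$ is spanned by $U^0$, and the range is closed and has codimension one. The function
\begin{equation}
E_0=\mathcal L(tU^0)
\label{eq:E0}
\end{equation}
is periodic, because $\mathcal LU^0=0$. It is not in the range. Indeed, if $E_0=\mathcal LV$ with $V$ periodic, then $tU^0-V$ gives a generalized eigenvector for the FM $1$. Hence every $E\in X$ can be written as
\begin{equation}
E=\mathcal LV+\nu(E)E_0,
\label{eq:dec}
\end{equation}
where $\nu$ is a bounded linear functional and $V$ is unique up to a multiple of $U^0$. This is Eq.~(\ref{eq:resp}).

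The functional $\nu$ is a vector measure on the circle. The relation $\nu(\mathcal LV)=0$ means that $\partial_t\nu=-\mathcal M^*\nu$ in the sense of distributions. The adjoints of $\mathcal M$ and of its time derivatives map measures to measures, and $\partial_t\mathcal M^*=\mathcal M^*\partial_t+\dot{\mathcal M}^*$. By induction, all derivatives of $\nu$ are measures, so $\nu$ has a smooth density. For $\mathcal L=\mathcal L^1$, its first $n$ components give $z$.

\section{\label{app:stab}Stability of the controlled cycle}

Suppose that Eqs.~(\ref{eq:lin1}) and (\ref{eq:lin2}) with $d=0$ have an FM of modulus at least $1$. Then they have a non-zero solution $\mathrm e^{\lambda t}(\tilde u,\tilde w)$ with $\tilde u,\tilde w$ periodic, $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\Omega/2$. The evolution matrix $\Phi_B$ of $\dot u=Bu$ decays exponentially, so
\[
\tilde u(t)=\int_0^\infty\mathrm e^{-\lambda t'}\Phi_B(t,t-t')\,(p\rho^\top\tilde w)(t-t')\,\mathrm dt'.
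\]
In particular $\tilde w\not\equiv0$, and we normalize its $L^2$ norm to $1$. Equation~(\ref{eq:lin2}) becomes
\begin{equation}
(\partial_t+\lambda)\tilde w=\gamma K(S_\lambda-D)\tilde w,\qquad
(S_\lambda\tilde w)(t)=\frac1T\int_0^T\mathrm e^{-\lambda t'}(h\,q^\top\tilde u)(t-t')\,\mathrm dt'.
\label{eq:S}
\end{equation}
The operators $S_\lambda$ do not depend on $\gamma$. On the half-plane $\operatorname{Re}\lambda\ge0$ they are uniformly bounded in $L^2$, and $S_\lambda-S_0=O(|\lambda|)$. By Eq.~(\ref{eq:lock}), $S_0w=(D-I)w$ for every constant vector $w$.

Let $w_k$ be the Fourier coefficients of $\tilde w$. Parseval's identity and Eq.~(\ref{eq:S}) give
\[
\sum_k|\lambda+\mathrm ik\Omega|^2|w_k|^2=O(\gamma^2).
\]
For $k\ne0$ we have $|\lambda+\mathrm ik\Omega|\ge\Omega/2$. Hence $\tilde w-w_0=O(\gamma)$ in $L^2$, $|w_0|=1+O(\gamma)$ and $\lambda=O(\gamma)$. Averaging Eq.~(\ref{eq:S}) over a period and dividing by $\gamma$ now gives
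\[
(\lambda/\gamma+K)\,w_0=O(\gamma).
\]
The eigenvalues of $K$ have positive real parts, so $(\mu+K)^{-1}$ is bounded on $\operatorname{Re}\mu\ge0$. Thus $w_0=O(\gamma)$. For small $\gamma$ this contradicts $|w_0|=1+O(\gamma)$.

\section{\label{app:dim}Dimension of the space of input responses}

We show that the functions $Z=p^\top z$, with $z$ admissible, form an infinite-dimensional space. This is the only place where analyticity is used. Let $\Phi$ be the evolution matrix of $\dot u=Au$, and put $J(t',t)=q^\top(t')\Phi(t',t)p(t)$. Integrating Eq.~(\ref{eq:adm}) gives, for $0\le t\le T$,
\[
Z(t)=z^\top(T)\Phi(T,t)p(t)+\int_t^TJ(t',t)\,\eta(t')\,\mathrm dt'.
\]
The first term lies in a space of dimension at most $n$, and $\eta$ is subject to one linear condition. Suppose that the functions $Z$ form a finite-dimensional space. Then the integral term maps all smooth periodic $\eta$ into a finite-dimensional, hence closed, subspace of $L^2(0,T)$. Letting $\eta$ tend to a delta function at $a\in(0,T)$, we find that this subspace contains $J(a,\cdot)\mathbf 1_{[0,a]}$.

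The function $J$ is analytic on $\mathbb R^2$. It is not identically zero, since $J(t'+kT,t)\to Q(t')P(t)$ as $k\to\infty$. Hence $J(a,\cdot)\not\equiv0$ for all $a$ in some subinterval of $(0,T)$. For these $a$, the support of $J(a,\cdot)\mathbf 1_{[0,a]}$ is exactly $[0,a]$. Functions with these supports are linearly independent, which is a contradiction.

\section{\label{app:sign}Sign of the drift as a topological degree}

We use the Leray--Schauder degree of linear maps~\cite{deimling}. It assigns a number $\pm1$ to every injective operator $I-\mathcal K$ on a real Banach space, with $\mathcal K$ compact. It is multiplicative and is constant along norm-continuous families of such operators. For the map $U\mapsto U+\ell(U)W$, written $I+W\ell$, it equals $\sgn[1+\ell(W)]$.

Let $\mathcal B=\partial_t-\mathcal N$ be injective on periodic functions, with $\mathcal N$ bounded on $X$. Define $\sgn\mathcal B$ as the degree of $(\partial_t+a)^{-1}\mathcal B$, which has the required form by Eq.~(\ref{eq:fred}). By homotopy, this sign does not depend on $a>0$, and it is constant along norm-continuous families of injective operators. If $\mathcal N$ has norm less than $\lambda$, the choice $a=\lambda$ shows that $\sgn(\partial_t+\lambda-\mathcal N)=1$.

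Let $\mathcal L$ be as in Appendix~\ref{app:resp}, with a simple FM $1$ and no real FM larger than $1$. Let $\ell$ be a bounded functional on $X$ with $\ell(U^0)=1$. We prove that
\begin{equation}
\sgn(\mathcal L+E\ell)=\sgn\nu(E)\qquad\text{whenever }\nu(E)\ne0 .
\label{eq:sign}
\end{equation}

For $\lambda\ge0$, put $\mathcal L_\lambda=\mathrm e^{-\lambda t}\mathcal L\,\mathrm e^{\lambda t}=\partial_t+\lambda-\mathcal M_\lambda$. The operator $\mathcal M_\lambda$ multiplies the history at lag $t'\ge0$ by $\mathrm e^{-\lambda t'}$ before applying $M(t)$. It is therefore bounded uniformly in $\lambda$ and differentiable in $\lambda$. For $\lambda>0$, define
\[
E_\lambda=\lambda^{-1}\mathcal L_\lambda U^0=U^0-\lambda^{-1}(\mathcal M_\lambda-\mathcal M_0)U^0 .
\]
This family is bounded and continuous, and it tends to the function $E_0$ of Eq.~(\ref{eq:E0}) as $\lambda\to0$.

Consider the continuous family $\mathcal B_\lambda=\mathcal L_\lambda+E_\lambda\ell$ for $\lambda\ge0$. For $\lambda>0$ it factors as $\mathcal L_\lambda(I+\lambda^{-1}U^0\ell)$. Both factors are injective, the first because $\mathrm e^{\lambda T}$ is not an FM. If $\mathcal B_0U=0$, then $\ell(U)=0$, because $E_0$ is not in the range of $\mathcal L$. So $U$ is a multiple of $U^0$, and hence $U=0$. For large $\lambda$, the uniform bounds give $\sgn\mathcal B_\lambda=1$. Therefore $\sgn\mathcal B_0=1$.

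Finally, decompose $E$ as in Eq.~(\ref{eq:dec}), with $\ell(V)=0$, and put $W=V+[\nu(E)-1]U^0$. Then $\mathcal B_0W=E-E_0$, so
\[
\mathcal L+E\ell=\mathcal B_0\,(I+W\ell),\qquad 1+\ell(W)=\nu(E).
\]
Multiplicativity of the degree gives Eq.~(\ref{eq:sign}).

\end{document}
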